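\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newenvironment{pf}{\begin{proof}[\upshape\bfseries Proof]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DRAfp}{\mathcal{DRA}_{\mathit{fp}}}
\newcommand{\Lines}{\mathcal{L}}
\newcommand{\ord}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\sym}[1]{\mathrm{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dipole Algebra and Ordered Affine Planes:\\
The Exact Scope of Strong Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dipole calculus $\DRAfp$ describes the relative position of two oriented line segments by one of 80 base relations. Moratz, L\"ucke and Mossakowski proved that its composition is strong over the Euclidean plane. In this paper, we determine all domains over which the same composition table is strong. Up to isomorphism, they are precisely the sets of dipoles of ordered affine planes, Desarguesian or not, equipped with an orientation.

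We also determine the finite configurations that occur in these domains. A scenario, which prescribes a base relation for every pair of variables, has a solution in some such domain if and only if every set of at most four variables has a Euclidean solution. For scenarios with at most seven carrier lines, the same test decides Euclidean consistency. Neither number can be improved. It follows that there is a countable plane over which the calculus has its usual table, strong composition, and a polynomial-time consistency test for scenarios. It also follows that the network satisfaction problem of the relation algebra $\DRAfp$ is NP-complete.
\end{abstract}

\section{Introduction}

A qualitative spatial calculus replaces coordinates by finitely many relations and replaces geometric calculation by a composition table. The table lists the relations that can hold between objects $A$ and $C$ when their relations to a third object $B$ are known. Composition is \emph{strong} if the table can also be read backwards: whenever $A$ and $C$ stand in one of the listed relations, a suitable $B$ exists. A strong table thus permits the construction of auxiliary objects, and it can be regarded as a system of geometric axioms. It is natural to ask which geometry these axioms describe.

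We study this question for oriented line segments, or \emph{dipoles}. Relations between them go back to Schlieder \cite{Schlieder} and to Moratz, Renz and Wolter \cite{MRW}. Moratz, L\"ucke and Mossakowski \cite{MLM} computed the table of $\DRAfp$, the version that also records parallelism, and proved that its composition is strong over $\R^2$. Their proof transports a witness from one configuration to another by an affine bijection. Later work relates this calculus to others by homomorphisms \cite{MM} and compares its algebraic properties with theirs \cite{Survey}. On the computational side, reasoning about relative directions in $\R^2$ is NP-hard already for base relations \cite{WL}, and it is complete for the existential theory of the reals \cite{Lee}. To our knowledge, the representations of $\DRAfp$ have not been classified, and the complexity of satisfiability in an arbitrary representation has not been determined.

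We settle both questions. Call a domain over which the table of $\DRAfp$ is strong a \emph{strong representation}.
\begin{itemize}
\item The dipoles of any ordered affine plane, with either of its two orientations, form a strong representation. Conversely, every strong representation arises in this way, from a plane that is unique up to isomorphism (Theorem~\ref{thm:main}). The theorem of \cite{MLM} is the first assertion for $\R^2$.
\item A scenario has a solution in some strong representation if and only if every set of at most four of its variables has a solution in $\R^2$. If such a scenario has at most seven carrier lines, it has a solution in $\R^2$ itself (Theorem~\ref{thm:four}). The numbers four and seven are optimal.
\item One countable plane contains all these scenarios. Over this plane, consistency is decidable in time $O(n^4)$ for scenarios on $n$ variables, and it is NP-complete for general networks (Corollaries~\ref{cor:universal} and~\ref{cor:complexity}).
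\end{itemize}

The first result has two well-known models. Lyndon \cite{Lyndon} constructed relation algebras whose representations correspond to projective geometries. Ladkin and Maddux \cite{LM} showed that the representations of Allen's interval algebra \cite{Allen} come from dense linear orders without endpoints. We borrow the classical device of recovering points as classes of intervals with a common start. From \cite{MLM} we take the idea of matching points by their order along carrier lines. We have to do without affine maps, since an ordered plane need not have enough automorphisms.

The second result uses pseudolines. Wolter and Lee \cite{WL} already connected directional calculi with oriented matroids. Knuth's CC systems \cite{Knuth} are a familiar case in which local Euclidean conditions characterize realizability by pseudolines. Closest to our argument are the strongly separated families of Leclerc and Zelevinsky \cite{LZ} and the ABA-free hypergraphs of Keszegh and P\'alv\"olgyi \cite{KP}, which describe the above/below patterns between points and pseudolines. The charts of Section~\ref{sec:reasoning} are a version of these notions that allows incidences and parallels. The new step is that the relations among four dipoles at a time suffice to produce a chart. To pass from pseudolines to planes, we use theorems of Goodman, Pollack, Wenger and Zamfirescu \cite{GPWZ} and of Goodman and Pollack \cite{GP}.

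Section~\ref{sec:relations} defines the dipole relations without coordinates. Section~\ref{sec:semantics} proves strong composition and its converse. Section~\ref{sec:reasoning} treats consistency. Section~\ref{sec:pappus} applies the results to find a smallest Euclidean inconsistency that the table cannot detect. None of the proofs relies on a machine computation of the table.

\section{Dipole Relations in Ordered Planes and Their Relation Algebra}
\label{sec:relations}

We first fix the geometric setting, then the base relations, and finally the algebraic notions.

\subsection{Ordered Affine Planes}

In an \emph{affine plane}, two distinct points lie on exactly one line, a point off a line lies on exactly one line disjoint from it, and there are three non-collinear points. Two lines are \emph{parallel} if they coincide or are disjoint. Otherwise they \emph{cross}. Parallelism is an equivalence relation.

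\begin{defn}
An \emph{ordered affine plane} is an affine plane in which every line carries two mutually reverse dense linear orders without endpoints, subject to \emph{plane separation}: the points off a line $\ell$ fall into two \emph{sides}, and two such points are on different sides if and only if a point of $\ell$ lies between them.
\end{defn}

This is Hilbert's plane geometry of incidence, order and parallels \cite{Hilbert}, with plane separation in the role of Pasch's axiom. The plane over any ordered field or ordered division ring is an example, and there are also non-Desarguesian examples. Since lines are infinite, there are infinitely many parallel classes, each with infinitely many lines.

A \emph{directed line} is a line together with one of its two orders. For points $x,y$ on a directed line $M$, let $\ord{x}{y}{M}$ be $1$, $0$ or $-1$ according as $x$ is before, equal to or after $y$.

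Suppose that the two sides of each directed line $L$ have been named left and right. Put $L(p)=1$, $0$ or $-1$ according as $p$ is to the left of, on, or to the right of $L$. If $M$ crosses $L$ at $S$, plane separation gives a sign $\sigma(L,M)=\pm1$ with
\begin{equation}\label{eq:cross}
L(p)=\sigma(L,M)\,\ord{S}{p}{M}\qquad\text{for all }p\in M.
\end{equation}

\begin{defn}
Such a naming of sides is an \emph{orientation} if
\begin{itemize}
\item[(O1)] reversing a directed line exchanges left and right;
\item[(O2)] $\sigma(M,L)=-\sigma(L,M)$ whenever $L$ and $M$ cross.
\end{itemize}
An \emph{oriented plane} is an ordered affine plane with an orientation. We give $\R^2$ its usual orientation.
\end{defn}

The next fact is classical. We include a proof for completeness.

\begin{prop}
Every ordered affine plane has exactly two orientations.
\end{prop}
\begin{pf}
Start with any naming that satisfies (O1). For crossing lines, the sign $t(L,M)=-\sigma(L,M)\sigma(M,L)$ is symmetric and independent of their directions. Exchanging the names of the sides of $L$ negates every $t(L,M)$. Hence the product of $t$ around a closed chain of successively crossing lines does not depend on the naming.

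For a triangle, direct its three lines cyclically and call the side containing the opposite vertex left. All three values of $t$ are then $1$, so the product is $1$. An arbitrary closed chain is decomposed into triangles by a line that crosses all its members and avoids their crossing points, so its product is $1$ too.

The crossing graph is connected. Therefore $t(L,M)=c_Lc_M$ for signs $c_L$ that are unique up to a common factor. Exchanging the names for the lines with $c_L=-1$ makes $t$ identically $1$, which is (O2). The two choices of $c$ give the only ways to achieve this.
\end{pf}

From now on, planes are oriented. If $L$ and $M$ are disjoint, then $L(p)$ is constant for $p\in M$, and we write $L(M)$ for its value. If a directed line $T$ crosses them at $l$ and $m$, then \eqref{eq:cross} gives
\begin{equation}\label{eq:side}
L(M)=\sigma(L,T)\,\ord{l}{m}{T}.
\end{equation}
For disjoint lines put $\eps(L,M)=-L(M)M(L)$. For coinciding lines put $\eps(L,M)=1$ if their directions agree, and $-1$ otherwise. By \eqref{eq:side} and (O1),
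\begin{equation}\label{eq:eps}
\eps(L,M)=\sigma(L,T)\,\sigma(M,T)
\end{equation}
for parallel $L,M$ and every $T$ that crosses them.

The \emph{direction symbol} of $(L,M)$ is $+$ or $-$ for crossing lines, according to $\sigma(L,M)$. For parallel lines it is $\sym P$ if $\eps(L,M)=1$ and $\sym A$ if $\eps(L,M)=-1$.

\subsection{The Base Relations}

A \emph{dipole} $A=(s_A,e_A)$ is a pair of distinct points. Its \emph{carrier} $L_A$ is the line through them, directed from $s_A$ to $e_A$. The \emph{letter} of a point $p$ relative to $A$ is $\sym l$ or $\sym r$ if $p$ is to the left or right of $L_A$. For $p$ on $L_A$, it is $\sym b$, $\sym s$, $\sym i$, $\sym e$ or $\sym f$ according as $p$ is before $s_A$, at $s_A$, between the endpoints, at $e_A$, or after $e_A$.

\begin{defn}
The \emph{base relation} $r(A,B)$ consists of the letters of $s_B$ and $e_B$ relative to $A$, the letters of $s_A$ and $e_A$ relative to $B$, and the direction symbol of $(L_A,L_B)$.
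\end{defn}

In $\R^2$ these are the base relations of $\DRAfp$ from \cite{MLM}. As there, we omit the direction symbol when the letters determine it. For instance, $\sym{sese}$ is equality, and $\sym{eses}$ relates a dipole to its reverse.

\begin{lem}\label{lem:types}
By rules that do not depend on the plane, $r(A,B)$ determines, and is determined by, the applicable case below together with its data.
\begin{enumerate}
\item The carriers cross: the sign $\sigma(L_A,L_B)$ and the letters of the crossing point relative to $A$ and to $B$.
\item The carriers are disjoint: the signs $L_A(L_B)$ and $L_B(L_A)$.
\item The carriers coincide: the order of the four endpoints along $L_A$, including coincidences.
\end{enumerate}
Within cases 2 and 3, the four letters determine the direction symbol. The same $80$ base relations occur in every oriented plane.
\end{lem}
\begin{pf}
The direction symbol identifies case 1, and the first letter separates the other two cases. In case 1, equation \eqref{eq:cross} translates between the sides of the endpoints of $B$ and their positions relative to the crossing point. By (O2), it does the same for $A$. In case 2, the letters are the two signs. In case 3, the first two letters give the order unless they are $\sym{bb}$, $\sym{ii}$ or $\sym{ff}$, and then the third letter tells which endpoint of $B$ comes first.

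The three cases allow $2\cdot5\cdot5$, $4$ and $2\cdot13$ sets of data. Each is obtained in any plane by directing two suitable lines and choosing points in their dense orders.
\end{pf}

\subsection{Strong Representations and Constraint Networks}

The \emph{composition table} is defined in $\R^2$: for base relations $b_1,b_2$, the set $b_1;b_2$ consists of all $r(A,C)$ such that $A,B,C$ are dipoles of $\R^2$ with $r(A,B)=b_1$ and $r(B,C)=b_2$. The converse of $r(A,B)$ is $r(B,A)$.

\begin{defn}
A \emph{strong representation} of $\DRAfp$ is a nonempty set $U$ with a map $r$ from $U\times U$ to the base relations such that
\begin{itemize}
\item[(R1)] $r(u,v)=\sym{sese}$ if and only if $u=v$, and $r(v,u)$ is the converse of $r(u,v)$;
\item[(R2)] $r(u,w)\in b_1;b_2$ if and only if some $v\in U$ has $r(u,v)=b_1$ and $r(v,w)=b_2$.
\end{itemize}
\end{defn}

In the terminology of \cite{MLM}, this is a weak representation that is a proper homomorphism. In the theory of relation algebras it is called a square representation. No geometric structure on $U$ is assumed.

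A \emph{network} assigns a set of base relations to every pair from a finite nonempty set of variables. It is a \emph{scenario} if all these sets are singletons. A \emph{solution} in $U$ maps the variables to $U$ so that each pair has a permitted relation. A solution by dipoles of $\R^2$ is called \emph{Euclidean}. The \emph{network satisfaction problem} asks whether a network has a solution in some strong representation.\footnote{Admitting non-square representations does not change the problem. A solution lies in one class of the unit relation, and that class satisfies (R1) and (R2).} For some finite relation algebras this problem is undecidable \cite{Hirsch}; see \cite{BJKKW} for recent classification results.

A \emph{picture} of some elements of $U$, or of some variables of a scenario, is a family of dipoles of $\R^2$ with the same pairwise relations.

\section{A Synthetic Semantics for the Dipole Calculus}
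\label{sec:semantics}

\subsection{Strong Composition}

The following lemma compares two planes, which may be different. It yields both the strength of composition and the independence of the table from the plane.

\begin{lem}\label{lem:extension}
Let $A',B',C'$ be dipoles of an oriented plane $\Pi'$. Let $A,C$ be dipoles of an oriented plane $\Pi$ with $r(A,C)=r(A',C')$. Then $\Pi$ has a dipole $B$ with $r(A,B)=r(A',B')$ and $r(B,C)=r(B',C')$.
\end{lem}
\begin{pf}
Let $K,L$ be the carriers of $A,C$, and let $K',M',L'$ be those of $A',B',C'$. On $K$, mark the endpoints of $A$, the crossing point $S$ of $K$ and $L$ if there is one, and the endpoints of $C$ if $K$ and $L$ coincide. Mark $L$, $K'$ and $L'$ by the same rule.

By Lemma~\ref{lem:types}, the marks on $K$ and $K'$ have the same order and the same coincidences. Since the orders are dense without endpoints, any finitely many further points of $K'$ have \emph{matching} points on $K$, meaning that all order relations among marks and new points are preserved. If $p\in K$ matches $p'\in K'$, then $L(p)=L'(p')$. This follows from \eqref{eq:cross} when the lines cross, and otherwise both values are the constant prescribed by $r(A,C)$. The same holds with $K$ and $L$ exchanged.

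Suppose first that $M'$ coincides with $K'$. Choose $s_B,e_B\in K$ matching $s_{B'},e_{B'}$. The carrier of $B$ is $K$ or its reverse, just as in $\Pi'$, and all data of Lemma~\ref{lem:types} agree. The case in which $M'$ coincides with $L'$ is symmetric.

In the remaining cases, we construct a directed line $M$ with three properties:
\begin{itemize}
\item it crosses or misses $K$ and $L$ as $M'$ does $K'$ and $L'$, with matching crossing points;
\item the signs listed in Lemma~\ref{lem:types} for $(K,M)$ and $(L,M)$ are those of their primed counterparts;
\item if $M$ crosses both lines, the two crossing points are ordered along $M$ as they are along $M'$.
\end{itemize}
It then suffices to place $s_B,e_B$ on $M$ in the same positions relative to the crossing points as $s_{B'},e_{B'}$ have on $M'$.

\begin{enumerate}
\item \emph{$M'$ crosses $K'$ and $L'$ at distinct points $p'$ and $q'$.}
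Choose matching points $p\in K$ and $q\in L$. Then $L(p)=L'(p')\ne0$ and $K(q)=K'(q')\ne0$. Join $p$ and $q$ by $M$, directed so that $\ord{p}{q}{M}=\ord{p'}{q'}{M'}$. The signs
\[
\sigma(K,M)=K(q)\ord{p}{q}{M},\qquad \sigma(L,M)=L(p)\ord{q}{p}{M}
\]
are as required.

\item \emph{$K'$ and $L'$ coincide, and $M'$ crosses them at $p'$.}
Take any line $M$ that crosses $K$ at a matching point, and direct it so that $\sigma(K,M)=\sigma(K',M')$. By \eqref{eq:eps}, the sign $\sigma(L,M)$ is correct too.

\item \emph{The three lines are distinct and have a common point.}
Choose $x\in L$ with $K(x)=\sigma(K',M')$ and $y\in K$ with $L(y)=\sigma(L',M')$. Let $z$ lie strictly between $x$ and $y$. Plane separation gives $K(z)=K(x)$ and $L(z)=L(y)$. Take for $M$ the line directed from $S$ to $z$.

\item \emph{$M'$ crosses one of the lines and misses the other.}
By symmetry, let it cross $K'$ at $p'$ and miss $L'$. Then $K'$ crosses $L'$, so $S$ exists. Choose a matching point $p\in K$, and note that $L(p)=L'(p')\ne0$. Let $M$ be the parallel to $L$ through $p$, directed so that $\sigma(K,M)=\sigma(K',M')$. The remaining signs are
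\[
L(M)=L(p),\qquad M(L)=M(S)=\sigma(M,K)\ord{p}{S}{K},
\]
and both are as required.

\item \emph{$M'$ misses both lines.}
Then $K$ and $L$ are parallel. Choose transversals $T,T'$ with $\sigma(K,T)=\sigma(K',T')=1$. By \eqref{eq:eps}, $\sigma(L,T)=\sigma(L',T')$. Let $T$ meet $K,L$ at $k,l$, and let $T'$ meet $K',L',M'$ at $k',l',m'$. We have
\[
\ord{k}{l}{T}=K(l)=K'(l')=\ord{k'}{l'}{T'}.
\]
So we can choose $m\in T$ placed relative to $k,l$ as $m'$ is relative to $k',l'$. Let $M$ be the parallel to $K$ through $m$, directed so that $\sigma(M,T)=\sigma(M',T')$. By \eqref{eq:side}, the signs $K(M)$, $M(K)$, $L(M)$ and $M(L)$ are as required.\qedhere
\end{enumerate}
\end{pf}

\begin{prop}\label{prop:strong}
The dipoles of an oriented plane $\Pi$ form a strong representation.
\end{prop}
\begin{pf}
Condition (R1) is immediate. Given three dipoles of $\Pi$, Lemma~\ref{lem:types} provides a picture of the first and third, and Lemma~\ref{lem:extension}, applied from $\Pi$ to $\R^2$, adds the second. This is the ``if'' part of (R2). Lemma~\ref{lem:extension}, applied from $\R^2$ to $\Pi$, is the ``only if'' part.
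\end{pf}

\subsection{Recovering the Plane from the Table}

Fix a strong representation $(U,r)$. The two halves of (R2) say:
\begin{itemize}
\item[(T)] Any three elements of $U$, not necessarily distinct, have a picture.
\item[(E)] If $(A,C)$ is a picture of $(u,w)$ and $B$ is any dipole of $\R^2$, then $(A,B,C)$ is a picture of $(u,v,w)$ for some $v\in U$.
\end{itemize}

Write $u\sim v$ if the first letter of $r(u,v)$ is $\sym s$. By (T), this is an equivalence relation. Its classes are the \emph{points}, and $s(u)$ denotes the class of $u$. By (E), each $u$ has a reverse $\bar u$ with $r(u,\bar u)=\sym{eses}$, and it is unique by (T) and (R1). Put $e(u)=s(\bar u)$.

For a point $c$, let $\lambda(u,c)$ be the first letter of $r(u,v)$, where $s(v)=c$. If also $s(v')=c$, a picture of $(u,v,v')$ shows that $v'$ gives the same letter.

\begin{lem}\label{lem:points}
The four letters of $r(u,v)$ are
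\[
\lambda(u,s(v)),\quad\lambda(u,e(v)),\quad\lambda(v,s(u)),\quad\lambda(v,e(u)).
\]
We have $\lambda(u,c)=\sym s$ exactly when $c=s(u)$, and $\lambda(u,c)=\sym e$ exactly when $c=e(u)$. The map $u\mapsto(s(u),e(u))$ is a bijection from $U$ onto the ordered pairs of distinct points.
\end{lem}
\begin{pf}
The first letter is correct by definition, and the second by a picture of $(u,v,\bar v)$. Taking converses gives the other two.

The assertion about $\sym s$ is the definition of $\sim$. A picture of $(u,\bar u,v)$ with $s(v)=c$ shows that $\lambda(u,c)=\sym e$ if and only if $\lambda(\bar u,c)=\sym s$. This proves the assertion about $\sym e$. In particular, $s(u)\ne e(u)$.

Two elements with the same pair of points are related by $\sym{sese}$, so they are equal. Finally, suppose $s(u)\ne s(w)$ and take a picture $(A,C)$ of $(u,w)$. Then $s_A\neq s_C$, and (E) with $B=(s_A,s_C)$ gives $v$ with $s(v)=s(u)$ and $e(v)=s(w)$.
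\end{pf}

Write $ab$ for the element with start point $a$ and end point $b$. By Lemma~\ref{lem:points}, a picture embeds the endpoints of its elements in $\R^2$, and it displays $\lambda(u,c)$ correctly for each of its elements $u$ and each of these endpoints $c$. When we list a point $x$ in a picture, we mean any element that starts at $x$.

We can also \emph{add a point}. Given a picture of $(u,w)$ and $X\in\R^2$, apply (E) to a dipole starting at $X$. This yields a point $x$ such that $\lambda(u,x)$ and $\lambda(w,x)$ are the letters of $X$ in the picture.

\begin{prop}\label{prop:converse}
The points carry the structure of an oriented plane in which $r$ is the base relation between dipoles.
\end{prop}
\begin{pf}
\emph{Lines.} The lines are the sets $\ell(u)=\{c\mid\lambda(u,c)\notin\{\sym l,\sym r\}\}$. If $c\ne d$ lie on $\ell(u)$, pictures of $(u,cd,x)$, for all points $x$, show that $\ell(cd)=\ell(u)$. Thus two distinct points lie on exactly one line. Adding a point with letter $\sym l$ gives three non-collinear points.

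\emph{Order.} Call $u$ and $v$ \emph{codirected} if $r(u,v)$ has direction symbol $\sym P$. By (T), this is an equivalence relation. For distinct $c,d\in\ell(u)$, put $c<_ud$ if $cd$ is codirected with $u$. A picture of $(u,cd,dc)$ shows that exactly one of $c<_ud$ and $d<_uc$ holds. If $c<_ud<_ux$, then $c\ne x$, and a picture of $(cd,dx,cx)$ gives $c<_ux$. So $<_u$ is a linear order.

If $\ell(v)=\ell(u)$, pictures of $(u,v,cd)$ show that $<_v$ equals $<_u$ when $u$ and $v$ are codirected, and is its reverse otherwise. For $c\in\ell(ab)\setminus\{a,b\}$, pictures of $(ab,ac)$ and $(ab,bc)$ show that $\lambda(ab,c)$ is the letter determined by $<_{ab}$. Adding points with letters $\sym b$, $\sym i$ and $\sym f$ now shows that the orders are dense without endpoints.

\emph{Parallels.} We claim that $\ell(u)$ and $\ell(v)$ coincide, cross or are disjoint just as the carriers in a picture of $(u,v)$ do. If those carriers coincide, both endpoints of $v$ lie on $\ell(u)$, so $\ell(u)=\ell(v)$. Otherwise some endpoint of $v$ is off $\ell(u)$, and the lines differ. If the carriers cross, adding their crossing point gives a common point of the lines. If they are disjoint, a picture of $(u,v,c)$ excludes a common point $c$. This proves the claim.

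Now let $c\notin\ell(u)$. In a picture of $(u,c)$, draw a dipole that starts at $c$ and is parallel to $u$. By (E), we obtain a line through $c$ that is disjoint from $\ell(u)$. If $\ell(cd)$ and $\ell(cx)$ are both disjoint from $\ell(u)$, a picture of $(u,cd,cx)$ shows that they coincide. Hence we have an affine plane.

\emph{Plane separation.} Let the sides of $\ell(u)$ be the sets of points with letters $\sym l$ and $\sym r$. Take distinct $c,d\notin\ell(u)$. If their letters differ, then in a picture of $(u,cd)$ the carrier of $u$ passes through an inner point of $cd$. Adding it gives a point of $\ell(u)$ between $c$ and $d$. Conversely, if $x\in\ell(u)$ lies between $c$ and $d$, a picture of $(u,cd,x)$ shows that their letters differ.

\emph{Orientation.} Call the side with letter $\sym l$ the left side of $(\ell(u),<_u)$. Pictures of $(u,v,c)$ with $\ell(v)=\ell(u)$ show that this depends only on the directed line and satisfies (O1). Two directed lines that cross at $a$ are the carriers of elements $ab$ and $ac$. A picture of $(ab,ac)$ shows that $\lambda(ab,c)=\sym l$ if and only if $\lambda(ac,b)=\sym r$. This is (O2).

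\emph{The relations.} We have seen that $\lambda$ is the letter function of this plane. By Lemma~\ref{lem:points}, the four letters of $r(u,v)$ are therefore correct. For parallel lines, they determine the direction symbol by Lemma~\ref{lem:types}. If the lines cross at $x$, choose $y\in\ell(v)$ with $x<_vy$. A picture of $(u,v,xy)$ shows that $r(u,v)$ has symbol $+$ exactly when $\lambda(u,y)=\sym l$. By \eqref{eq:cross}, this is the symbol computed in the plane.
\end{pf}

\begin{thm}[Representation Theorem]\label{thm:main}
Up to isomorphism, the strong representations of $\DRAfp$ are exactly the sets of dipoles of oriented ordered affine planes. Two oriented planes give isomorphic representations if and only if they are isomorphic.
\end{thm}
\begin{pf}
The first assertion combines Propositions~\ref{prop:strong} and~\ref{prop:converse}. The construction above uses only $r$, so isomorphic representations yield isomorphic planes. Applied to the dipoles of $\Pi$, it returns $\Pi$: the classes of $\sim$ correspond to the points of $\Pi$, and $\lambda$ is the letter function of $\Pi$, which determines lines, orders and orientation. Conversely, an isomorphism of oriented planes preserves base relations.
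\end{pf}

\section{Constraint Reasoning in Strong Representations}
\label{sec:reasoning}

By Theorem~\ref{thm:main}, a network is satisfiable in a strong representation exactly when it can be drawn in an oriented plane. We now decide when this is possible. Call a scenario \emph{locally Euclidean} if every set of at most four of its variables has a picture.

\subsection{Charts}

A chart records points from left to right, the slopes of some lines, and which points are above which lines. It is a finite combinatorial object, and only the order of its slopes matters.

\begin{defn}
A \emph{chart} consists of a finite linearly ordered set $(Q,<)$ of points, a finite set $\Lines$ of lines, slopes $m_L\in\R$, and signs $L(p)\in\{-1,0,1\}$ for $L\in\Lines$ and $p\in Q$. For lines with $m_K<m_L$, call $p$ \emph{early} if $K(p)\le0\le L(p)$, and \emph{late} if $L(p)\le0\le K(p)$. We require:
\begin{itemize}
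\item[(C1)] For each such pair of lines, if $p$ is early, $q$ is late and $p\ne q$, then $p<q$.
\item[(C2)] The lines of any one slope are linearly ordered by a relation \emph{below}. If $K$ is below $L$, then every point $p$ has $K(p)=1$ or $L(p)=-1$.
\end{itemize}
A \emph{drawing} of the chart in an oriented plane consists of distinct points and pairwise non-coinciding directed lines with the prescribed signs. The points on each line must occur in the order $<$. The direction symbol of $(K,L)$ must be $+$ if $m_K<m_L$, and $\sym P$ if $m_K=m_L$.
\end{defn}

Suppose that each variable $u$ is assigned a line $L_u$ and distinct points $s_u,e_u$ with $L_u(s_u)=L_u(e_u)=0$. Put $\eps_u=1$ if $s_u<e_u$, and $\eps_u=-1$ otherwise. The chart then specifies all base relations, as follows.
\begin{itemize}
\item The letter of $p$ relative to $u$ is $\sym l$ or $\sym r$ if $\eps_uL_u(p)$ is $1$ or $-1$. If $L_u(p)=0$, it is given by the order of $p$, $s_u$ and $e_u$.
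\item The direction symbol of $(u,v)$ is the sign of $\eps_u\eps_v(m_{L_v}-m_{L_u})$ if this is nonzero. Otherwise it is $\sym P$ or $\sym A$ according as $\eps_u\eps_v$ is $1$ or $-1$.
\end{itemize}
The chart \emph{describes} a scenario if some such assignment gives the relations of that scenario. Every drawing of the chart then provides a solution.

\begin{lem}\label{lem:sweep}
A scenario with a solution in an oriented plane is described by a chart whose lines are the carriers of that solution.
\end{lem}
\begin{pf}
Let $Q$ be the set of endpoints and $\Lines$ the set of undirected carriers. Choose a parallel class that contains no line through two points of $Q$, and call its members \emph{verticals}. Let $V_x$ be the vertical through $x$. By \eqref{eq:eps}, we can direct the verticals and the members of $\Lines$ so that $\sigma(L,V)=1$ for every $L\in\Lines$ and every vertical $V$.

For $x,y\in L$, equation \eqref{eq:cross} gives $\ord{x}{y}{L}=-V_x(y)$. The right-hand side depends only on $V_x$ and $V_y$. Thus all members of $\Lines$ meet the verticals in the same order. We use it to order the verticals, and thereby $Q$. Equation \eqref{eq:cross} also gives, for any point $p$,
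\begin{equation}\label{eq:height}
L(p)=\ord{L\cap V_p}{p}{V_p}.
\end{equation}

Disjoint lines $K,L\in\Lines$ have direction symbol $\sym P$ by \eqref{eq:eps}. By \eqref{eq:height}, they meet every vertical in the same order, namely the one given by $K(L)$. Taking this order for ``below'' gives (C2).

Suppose that $K$ and $L$ cross at $S$ with $\sigma(K,L)=1$. For every vertical $V$,
\[
\ord{K\cap V}{L\cap V}{V}=K(L\cap V)=\ord{S}{L\cap V}{L}.
\]
So $K$ is higher than $L$ on the verticals before $V_S$, and lower on those after $V_S$. In particular, $\sigma$ agrees with the order of the lines on a vertical beyond all crossing points. By \eqref{eq:eps}, it depends only on their parallel classes. Hence it orders these classes linearly, and we choose slopes accordingly.

If $p$ is early for $K,L$, then $L\cap V_p\le p\le K\cap V_p$ on $V_p$. So $V_p$ is before $V_S$, or $p=S$. Likewise, if $q$ is late, then $V_q$ is after $V_S$, or $q=S$. This proves (C1). The given configuration is a drawing of the resulting chart.
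\end{pf}

\subsection{From Four Dipoles to a Chart}

The main task is to order all endpoints from left to right. Comparing two points will involve three lines, which suggests pictures of five dipoles. Four suffice because each point brings the carrier of its own dipole with it.

\begin{lem}\label{lem:local}
Every locally Euclidean scenario is described by a chart.
\end{lem}
\begin{pf}
\emph{Step 1: points, lines and slopes.}
Let $Q$ be the set of formal endpoints of the variables, identified when the scenario says that they coincide. Let $\Lines$ be the set of variables, identified when it says that their carriers coincide. Pictures of three variables show that both identifications are equivalence relations. For each point $p$, fix a variable $u_p$ with endpoint $p$. For each line $L$, fix a variable $u_L$ on $L$.

Reversing a variable, with the corresponding change of its relations, affects neither the hypothesis nor the conclusion. Fix a variable $u_0$, and reverse variables until every pair $(u_0,u)$ has direction symbol $\sym P$ or $+$. In a picture that contains $u_0$, all directions then make an angle in $[0,\pi)$ with that of $u_0$. Pictures of $u_0$ and three further variables show that the symbol $\sym A$ does not occur, and that ``$(u,v)$ has symbol $\sym P$ or $+$'' is a total preorder. Variables on the same line have symbol $\sym P$. Choose real slopes $m_L$ that induce this preorder.

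Let $L(p)$ be the side of $p$ relative to $u_L$ prescribed by the scenario. Pictures of four variables show that it does not depend on the choice of $u_L$ and $u_p$. For distinct lines of equal slope, call $K$ below $L$ if $u_L$ lies to the left of $u_K$. Pictures of three variables show that this is a linear order satisfying (C2).

\emph{Step 2: the order along a line.}
Let $p\ne q$ and $L(p)=L(q)=0$. Take a variable $u$ on $L$, and variables $v,w$ with endpoints $p,q$ respectively. All pictures of $(u,v,w)$ put $p$ and $q$ in the same order along $u$. Indeed, if $v$ is not on $L$, its carrier crosses that of $u$ at $p$, and \eqref{eq:cross} determines the order from the direction symbol of $(v,u)$ and the side of $q$ relative to $v$. The same applies if $w$ is not on $L$. If both are on $L$, their base relation gives the order.

Replacing one of $u,v,w$ at a time, and using pictures of four variables, shows that this order is independent of their choice. Denote it by $<_L$. Pictures of $u_L$ and three further variables show that $<_L$ is a linear order on $\{p\mid L(p)=0\}$.

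\emph{Step 3: a direction from $p$ to $q$.}
Fix $p\ne q$. Call a line $L$ \emph{active} unless $L(p)=L(q)\ne0$. For each active line, define a convex cone $H_L\subseteq\R^2\setminus\{0\}$:
\begin{itemize}
\item if $L(p)\ne L(q)$, it is the open half-plane of all $(x,y)$ for which $y-m_Lx$ has the sign of $L(q)-L(p)$;
\item if $L(p)=L(q)=0$, it is the open ray spanned by $(1,m_L)$ when $p<_Lq$, and by $-(1,m_L)$ when $q<_Lp$.
\end{itemize}
We claim that all these cones have a common vector.

Let $J$ be the line of $u_p$. It is active because $J(p)=0$. Given active lines $K$ and $L$, take a picture of $u_p,u_q,u_K,u_L$. After an orientation-preserving linear map, the directions of $u_p,u_K,u_L$ are positive multiples of $(1,m_J)$, $(1,m_K)$, $(1,m_L)$. This is clear when there are at most two different slopes. If there are three, list the directions as $d_1,d_2,d_3$ in the order of the assigned slopes. Then $\det(d_i,d_j)>0$ for $i<j$, so $d_2$ is a positive combination of $d_1$ and $d_3$. The same is true of the three target vectors. It therefore suffices to send $d_1$ and $d_3$ to suitable positive multiples of their targets.

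In this picture, the vector from $p$ to $q$ belongs to $H_J\cap H_K\cap H_L$. If $H_J$ is a ray, it is consequently contained in every $H_K$. If it is a half-plane, take a straight line $\Lambda$ inside it. Every ray in $H_J$ from the origin meets $\Lambda$. So the finitely many intervals $H_K\cap\Lambda$ meet pairwise, and hence they have a common point. This proves the claim.

\emph{Step 4: ordering all points.}
List the lines by nondecreasing slope. For $p\ne q$, let $F$ be the first active line. Put $p<q$ if $F(p)<F(q)$, or if $F(p)=F(q)=0$ and $p<_Fq$. This is a linear order of lexicographic type. The first line of the list splits $Q$ into three consecutive blocks and orders the middle one. The following lines subdivide the outer blocks in the same way. Every point eventually falls into a middle block, since it lies on some line.

Let $(x,y)$ be a vector supplied by Step 3 for $p,q$. We observe:
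\begin{quote}
$(*)$ If $x>0$ and $y-m_Kx\ge0$ for some active $K$, then $p<q$.
\end{quote}
Indeed, $m_F\le m_K$ gives $y-m_Fx\ge0$. Since $(x,y)\in H_F$ and $x>0$, either $F(p)<F(q)$, or both signs vanish and $p<_Fq$.

If $p<_Kq$, then $(x,y)$ is a positive multiple of $(1,m_K)$, and $(*)$ gives $p<q$. Thus $<$ extends every $<_K$. Next let $m_K<m_L$, with $p$ early and $q$ late. Then $K(p)\le0\le K(q)$ and $L(q)\le0\le L(p)$. So both lines are active, and
\[
y-m_Kx\ \ge\ 0\ \ge\ y-m_Lx .
\]
As $(x,y)\ne0$, this forces $x>0$, and $(*)$ gives $p<q$. Hence (C1) holds.

We have obtained a chart. Its signs, slopes and orders along lines are those prescribed by the scenario, so it describes the scenario.
\end{pf}

\subsection{Geometric Realization}

A \emph{pseudoline} is a non-contractible simple closed curve in the real projective plane. Any two pseudolines meet. If they meet only once, they cross there and cut the surface into two regions. An \emph{arrangement} is a finite family of pseudolines, any two of which meet exactly once. We use two published results.\footnote{Some authors exclude arrangements whose members all pass through one point. Such an arrangement is homeomorphic to a pencil of straight lines, so both statements hold for it as well.}

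\begin{thm}[Goodman, Pollack, Wenger and Zamfirescu \cite{GPWZ}]\label{thm:GPWZ}
Every arrangement extends to a topological projective plane. In particular, it is contained in a family of pseudolines such that any two distinct points lie on exactly one member.
\end{thm}

\begin{thm}[Goodman and Pollack \cite{GP}]\label{thm:GP}
Every arrangement of at most eight pseudolines is carried to an arrangement of straight lines by a homeomorphism of the projective plane.
\end{thm}

\begin{lem}\label{lem:draw}
Every chart has a drawing in some oriented plane. A chart with at most seven lines has a drawing in $\R^2$.
\end{lem}
\begin{pf}
Let the points be $p_1<\dots<p_N$, and scale the slopes so that $|m_L|<\frac12$. For each line $L$, we define a function $f_L$ on $[0,N+1]$ at the multiples of $\frac12$, and interpolate linearly.

Put $f_L(0)=-m_L$ and $f_L(N+1)=m_L$. Choose distinct values $f_L(\frac12)\in(-2,2)$ so that lines of larger slope are lower, and lines of equal slope follow the relation ``below''. For $j=1,\dots,N$, put
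\[
\begin{array}{ll}
f_L(j)=0,\quad f_L(j+\tfrac12)=m_L & \text{if }L(p_j)=0,\\[3pt]
f_L(j)=f_L(j+\tfrac12)=-L(p_j)+\tfrac14f_L(j-\tfrac12) & \text{otherwise.}
\end{array}
\]
By induction, these two values lie in $(-\frac32,-\frac12)$, $(-\frac12,\frac12)$ or $(\frac12,\frac32)$ according as $L(p_j)$ is $1$, $0$ or $-1$. Place $p_j$ at $(j,0)$. It is then above, on or below the graph of $f_L$ as its sign prescribes.

For distinct lines $K,L$, the difference $D=f_L-f_K$ behaves as follows at $j$ and $j+\frac12$.
\begin{itemize}
\item If $K(p_j)\ne L(p_j)$, both values have the sign of $K(p_j)-L(p_j)$.
\item If $K(p_j)=L(p_j)\ne0$, both have the sign of $D(j-\frac12)$.
\item If $K(p_j)=L(p_j)=0$, they are $0$ and $m_L-m_K$.
\end{itemize}
If $K$ is below $L$, then (C2) shows that $D>0$ on $(0,N+1)$, while $D$ vanishes at both ends.

If $m_K<m_L$, then $D$ is negative at $0$ and $\frac12$, and positive at $N+1$. Let $p_j$ be the first late point. Then $D$ is negative up to $j-\frac12$, and $D(j)\ge0$ and $D(j+\frac12)>0$. By (C1), no subsequent point is early, so $D$ stays positive. If there is no late point, $D$ is negative up to $N+\frac12$. In either case $D$ has exactly one zero, where it changes from negative to positive.

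Identify boundary points of the rectangle $[0,N+1]\times[-2,2]$ that are symmetric about its centre. This gives a projective plane in which the boundary becomes a pseudoline $W$. Each graph closes up to a pseudoline, since $(0,-m_L)$ is identified with $(N+1,m_L)$. Graphs of equal slope meet only on $W$, and graphs of different slopes meet once in the interior. Together with $W$, they form an arrangement.

Extend this arrangement by Theorem~\ref{thm:GPWZ} and delete $W$. We obtain an affine plane on the open rectangle. Its lines are homeomorphic to $\R$, which gives their orders. A line $\ell$ and $W$ cut out two regions, and another line passes from one region to the other exactly where it meets $\ell$. So plane separation holds. The usual orientation of the rectangle names the left side of every directed line, and (O1) is clear. When $M$ crosses $L$ from right to left, $L$ crosses $M$ from left to right, which is (O2).

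Direct each graph by increasing abscissa, so that its upper side is its left side. The properties of $D$ established above show that we have a drawing of the chart.

If the chart has at most seven lines, the arrangement has at most eight members. Apply Theorem~\ref{thm:GP} instead, and take the image of $W$ as the line at infinity. After a reflection if necessary, this gives an orientation-preserving homeomorphism from the open rectangle onto $\R^2$ that straightens the graphs. The image is a drawing in $\R^2$.
\end{pf}

\subsection{Consistency}

The base relations say which carriers coincide, so the number of carrier lines can be read off a scenario.

\begin{thm}[Four-Dipole Theorem]\label{thm:four}
For a $\DRAfp$ scenario, the following are equivalent:
\begin{enumerate}
\item[(a)] it has a solution in some strong representation;
\item[(b)] every set of at most four of its variables has a Euclidean solution;
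\item[(c)] it is described by a chart.
\end{enumerate}
If the scenario has at most seven carrier lines, these conditions are also equivalent to the existence of a Euclidean solution.
\end{thm}
\begin{pf}
Lemma~\ref{lem:local} shows that (b) implies (c). Lemma~\ref{lem:draw} and Theorem~\ref{thm:main} show that (c) implies (a).

Assume (a). By Theorem~\ref{thm:main}, the solution lies in an oriented plane. Take any set of variables with at most seven carrier lines. By Lemma~\ref{lem:sweep}, its scenario is described by a chart with at most seven lines, and by Lemma~\ref{lem:draw} it has a Euclidean solution. This proves (b) and one direction of the last assertion. The other direction is immediate.
\end{pf}

\begin{exmp}
Three variables would not suffice in (b). The relation $A\ \sym{slsr}\ B$ says that $A$ and $B$ have the same start point and that $B$ points to the left of $A$. Prescribe it for the pairs
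\[
(u_0,u_1),\ (u_0,u_2),\ (u_0,u_3),\ (u_1,u_2),\ (u_2,u_3),\ (u_3,u_1).
\]
A triple containing $u_0$ is realized with directions $0^\circ,60^\circ,120^\circ$. The remaining triple is realized with $0^\circ,120^\circ,240^\circ$. A Euclidean solution for all four variables would need angles $\theta_i\in(0,\pi)$, measured from $u_0$, with $\theta_1<\theta_2<\theta_3<\theta_1$. By Theorem~\ref{thm:four}, this scenario has no solution in any strong representation.
\end{exmp}

So far the plane has depended on the scenario. A single plane can serve for all of them.

\begin{cor}\label{cor:universal}
There is a countable oriented plane $\Pi_\infty$ in which a scenario has a solution if and only if it is locally Euclidean.
\end{cor}
\begin{pf}
Two charts can be combined into one. Put all points of the first before those of the second, and shift the slopes of the second above those of the first. Set $L(p)=1$ whenever $L$ and $p$ come from different charts. Condition (C2) is preserved. For two lines of one chart, the points of the other are neither early nor late. For a line of the first chart and a line of the second, early points belong to the first chart and late points to the second. So (C1) holds as well.

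By Lemmas~\ref{lem:local} and~\ref{lem:draw}, any finitely many locally Euclidean scenarios therefore have solutions in one strong representation. Strong representations are the models of a first-order theory in $80$ binary relation symbols, and solvability of a scenario is a first-order sentence. The compactness and L\"owenheim--Skolem theorems give a countable strong representation in which all locally Euclidean scenarios have solutions. By Theorem~\ref{thm:main}, it comes from a plane. By Theorem~\ref{thm:four}, no other scenario has a solution there.
\end{pf}

\begin{cor}\label{cor:complexity}
A network has a solution in some strong representation if and only if it has one in $\Pi_\infty$. This problem is decidable in time $O(n^4)$ for scenarios on $n$ variables, and it is NP-complete for general networks.
\end{cor}
\begin{pf}
A network has a solution exactly when some scenario refining it does. So the first assertion follows from Theorem~\ref{thm:four} and Corollary~\ref{cor:universal}. For a scenario, compare each set of at most four variables with the fixed finite list of Euclidean scenarios of that size. For a network, first guess a refining scenario. This gives membership in NP.

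For hardness, we use the embedding of Allen's thirteen relations from \cite{MLM}. Its image consists of the base relations with coinciding carriers and direction symbol $\sym P$. Translate every constraint of an interval network in this way, including the universal ones. A solution of the translation is a family of intervals on one dense directed line. Hence one exists if and only if the interval network is consistent, and deciding this is NP-hard \cite{VK}.
\end{pf}

\section{A Sample Application: The Limits of Table-Based Reasoning}
\label{sec:pappus}

A reasoner that knows the table to be strong may do more than propagate constraints. It may distinguish cases and introduce arbitrarily many auxiliary dipoles. All such steps are first-order deductions from (R1), (R2) and the fact that each pair has exactly one base relation. By the completeness theorem and Theorem~\ref{thm:four}, these deductions can refute a scenario precisely when some set of at most four variables has no Euclidean solution. They also refute every network on at most seven variables that has no Euclidean solution. We now show, using the theorem of Pappus, that this fails for eight variables.

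Let $D$ be a non-commutative ordered division ring, such as the one constructed by Hilbert \cite{Hilbert}. Regard $D^2$ as a left vector space, and orient the resulting ordered affine plane. For nonzero $\alpha_i,\beta_i\in D$, consider the points $a_i=(\alpha_i,0)$ and $b_i=(0,\beta_i)$, where $i=1,2,3$. The line $a_ib_j$ has direction vector $(-1,\alpha_i^{-1}\beta_j)$. Therefore
\begin{equation}\label{eq:pappus}
a_ib_j\parallel a_jb_i\quad\Longleftrightarrow\quad\alpha_i^{-1}\beta_j=\alpha_j^{-1}\beta_i .
\end{equation}
Choose $\alpha_1=1$, non-commuting elements $\alpha_2,\alpha_3$, and $\beta_i=\alpha_i^{-1}$. Let $\Theta$ be the scenario of the eight dipoles
\[
a_1a_2,\qquad b_1b_2,\qquad a_ib_j\quad(i\ne j).
\]
It says that the $a_i$ lie on one line, that the $b_i$ lie on a line crossing it, and that none of these points is the crossing point. By \eqref{eq:pappus}, it also says that
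\[
a_1b_2\parallel a_2b_1,\qquad a_1b_3\parallel a_3b_1,\qquad a_2b_3\nparallel a_3b_2 .
\]

Suppose that $\Theta$ had a Euclidean solution, and take the two lines as coordinate axes. For real coordinates, the right-hand side of \eqref{eq:pappus} reads $\alpha_i\beta_i=\alpha_j\beta_j$. The first two parallelisms would then force $a_2b_3\parallel a_3b_2$, a contradiction.

On the other hand, $\Theta$ has a solution in a strong representation by Theorem~\ref{thm:main}, so no deduction from the table refutes it. By Theorem~\ref{thm:four}, any seven of its variables have a Euclidean solution. Since $\Theta$ has eight carrier lines, the bound seven in that theorem is optimal.

\section{Summary and Conclusion}

We have extended the strong composition theorem for $\DRAfp$ from $\R^2$ to all oriented ordered affine planes, and we have shown that it extends to no other domain. Read as a system of axioms, the composition table is thus equivalent to the plane geometry of incidence, order and parallels, together with a choice of orientation.

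This description also determines which scenarios are compatible with the table: those in which every set of at most four dipoles can be drawn in $\R^2$. The test takes polynomial time. It is exact over the plane $\Pi_\infty$, and it is exact over $\R^2$ for up to seven carrier lines. From eight lines on, deciding Euclidean consistency requires geometric facts, such as the theorem of Pappus, that do not follow from the table.

A natural next question is which sets of general relations admit polynomial-time reasoning over $\Pi_\infty$. Our polynomial bound covers only networks in which a base relation is given for every pair.

\end{document}
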